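# Learning Non-stationary Linear–Quadratic Mean-Field Games on Unknown Networks with Sample Complexity Polylogarithmic in the Number of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**
Mean-field games free multi-agent learning from its dependence on the number of agents, but with heterogeneous agents the number $L$ of populations becomes the bottleneck. We study the linear–quadratic game of Zaman, Miehling and Başar, in which populations interact over an unknown undirected network. Their finite-sample guarantee assumes a contractive mean-field update and uses a number of exact cost evaluations that is polynomial in $L$. We show that $O(\epsilon^{-2}\log^8(2L/(\epsilon\delta)))$ noisy samples suffice, without contraction, on every network of bounded weighted degree, including dense ones. With probability $1-\delta$, the mean-field dynamics matrix is learned to accuracy $\epsilon$ in operator norm, the gain of every population is learned to accuracy $\epsilon$, and the learned controllers form an $\epsilon^2$-Nash equilibrium of the finite-population game. A lower bound of order $\epsilon^{-2}\log(2+L\epsilon^2)$ shows that the sample size is optimal up to logarithmic factors among algorithms whose states and controls are bounded in mean square.

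**Keywords** Mean-field games · Games on networks · Multi-agent reinforcement learning · Sample complexity

## 1 Introduction

Reinforcement learning is practical in a large multi-agent system only if the data it needs grow slowly with the size of the system. For identical agents, the mean-field approach achieves this by replacing the crowd with one generic agent. Heterogeneous agents must be grouped into populations, and a faithful model may need very many of them.

Zaman, Miehling and Başar [18] introduced a linear–quadratic mean-field game (LQ-MFG) with $L$ populations on a network. Their main result, Theorem 3 of [18], states that zero-order optimization learns the non-stationary mean-field equilibrium (MFE) when two contraction constants $T_1,T_2$ are below one. Even with all smoothness constants treated as fixed, inserting their (25) into their Lemmas 1 and 2 gives mini-batches of order $L^5\epsilon^{-2}$ for the linear terms and $\epsilon^{-8}$ for the offsets. Each element of a batch is an exact long-run cost.

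Polynomial growth in $L$ may look unavoidable. The network has up to order $L^2$ unknown weights, the equilibrium feedback is a dense matrix, and each population receives one scalar cost per time step. We show that polylogarithmic growth is enough.

### 1.1 Contribution

1. *A finite-sample bound polylogarithmic in $L$.* Theorem 1 learns the linear terms of the MFE in operator norm from $\tilde O(\epsilon^{-2})$ samples. It needs no contraction, no sparsity and no initial stabilizing controller. In the unnormalized norms of [18], it needs $\tilde O(L\epsilon^{-2})$ samples (Corollary 1).
2. *A Nash bound for the learned controllers.* With the same $\tilde O(\epsilon^{-2})$ samples, no agent in any population can gain more than $\epsilon^2$ by deviating. A Nash bound for the learned equilibrium was left open in [18, Sect. 5].
3. *A lower bound.* Theorem 2 shows that both sample sizes are optimal up to logarithms, and that a factor $\log L$ is necessary at fixed accuracy.

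We use the observations of [18], namely costs and simulated mean-field trajectories. Our procedure differs in two respects. It estimates a model centrally, and it sends time-varying exploratory inputs to the simulator. These inputs are bounded in mean square but are occasionally large.

### 1.2 Related Work

Mean-field games originate in [9, 12]. Learning in LQ-MFGs under contraction was analyzed in [7] for stationary equilibria, in [19] for non-stationary ones, and in [14] for graphon interactions. Regularized games with unknown graphons are treated in [20].

Two recent papers are closest to ours. Plank and Zhang [15] prove that independent policy gradient converges without contraction in finite-horizon games with symmetric interactions. Their analysis uses exact gradients, and it learns policies for a given initial law rather than the feedback on the mean field. Zhu and Gao [21] learn the Riccati solutions of a continuous-time network LQ-MFG from trajectories. They assume that the costs and the network are known, their rank condition requires order $L^2$ data intervals, and they give no finite-sample bound. We know of no earlier bound for the game of [18] that is subpolynomial in $L$.

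Our network estimate is related to matrix recovery from matrix–vector products. Amsel et al. [1] assume a known sparsity pattern, and Jambulapati et al. [11] recover Laplacians from adaptively chosen, accurate products. Here the pattern is unknown and the measurements are noisy.

Several ingredients are borrowed. Hashing with medians comes from [3, 4], subsampling at geometric rates from [10], telescoping across levels from [8], and reconstruction from sampled rows and columns from [5]. Lemma 1 is a perturbation bound of the kind used in [13]. The separation of gains from offsets follows [7, 18], and our offset iteration uses the symmetry exploited in [15].

### 1.3 Outline

Section 2 collects tools. Section 3 describes the game and the sampling model. Section 4 gives the algorithm and the results, and Sect. 5 concludes. Proofs are in the Appendix.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The $l$th block of a stacked vector $x$ is $x^l$.

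Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on the local dimensions $m,p$ and the bound $\Gamma$ of Assumption 1. Those in $\lesssim$ are also independent of the tuning constant $c_0$ of Sect. 4. The symbol $\tilde O$ hides powers of $\log(2L/(\epsilon\delta))$.

A *$\tau$-random set* contains each element of $[L]=\{1,\dots,L\}$ independently with probability $\tau$. The coordinate projector onto $S\subseteq[L]$ is $I_S$.

## 2 Preliminaries: Regulators and Concentration

Call a quadruple $(A,B,Q,R)$ of any dimension, with $Q\succeq0$ and $R\succ0$, *$\Gamma$-regular* if $A,B,Q,R,R^{-1}$ have norm at most $\Gamma$ and
$$\sum_{t<m}A^tBB^\top (A^t)^\top\succeq I/\Gamma,\qquad \sum_{t<m}(A^t)^\top QA^t\succeq I/\Gamma .$$
Let $P$ be the stabilizing solution of its discrete Riccati equation. Its optimal gain is $\mathcal K(A,B,Q,R)=(R+B^\top PB)^{-1}B^\top PA$.

**Lemma 1** *There are $\theta_0>0$ and $\rho<1$, depending only on $m,\Gamma$, such that every $3\Gamma$-regular quadruple, with optimal gain $K$, has the following properties.*

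*(a) If $x_{t+1}=Ax_t+Bu_t$, then $|x_0|^2\lesssim\sum_{t<m}(\|x_t\|_Q^2+\|u_t\|_R^2)$.*

*(b) $\|P\|,\|K\|\lesssim1$, and $\|(A-BK+E)^t\|\lesssim\rho^t$ whenever $\|E\|\le\theta_0$.*

*(c) If $(A',B',Q',R')$, with $Q'\succeq0$ and $R'$ symmetric, is within $\theta\le\theta_0$ of the quadruple in operator norm, then its optimal gain is within $O(\theta)$ of $K$.*

We also use the following standard facts.

**(F1)** [2, 17] If $X$ is a polynomial of degree at most two in a standard Gaussian vector, then $\operatorname{Var}X\le\mathbb E|\nabla X|^2$, and $X-\mathbb EX$ has sub-exponential norm $O(\sqrt{\operatorname{Var}X})$. For $0<t\le1$, the mean of $r$ independent centered variables of sub-exponential norm at most $s$ exceeds $ts$ in modulus with probability at most $2e^{-\Omega(rt^2)}$.

**(F2)** [16, Theorem 1.1] Let $X$ be a sum of independent positive semidefinite $L\times L$ matrices of norm at most $s$. Then $\|X\|\le2\|\mathbb EX\|+\kappa s$ except with probability $Le^{-\kappa}$. If $\mathbb EX=rI$, then $X\succeq rI/2$ except with probability $Le^{-r/(8s)}$.

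**(F3)** [16, Theorem 1.6] Let $X_i$ be independent centered $L\times L$ matrices of norm at most $s$. If $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $\sigma^2$, then $\|\sum X_i\|\lesssim\sigma\sqrt\kappa+s\kappa$ except with probability $2Le^{-\kappa}$.

**(F4)** (Schur test) If the absolute row sums of $X$ are at most $s$ and its absolute column sums are at most $s'$, then $\|X\|^2\le ss'$.

## 3 Linear–Quadratic Mean-Field Games on an Unknown Network

An agent of population $l\in[L]$ has state $Z_t^l\in\mathbb R^m$ and control $U_t^l\in\mathbb R^p$, with
$$Z^l_{t+1}=A^lZ^l_t+B^lU^l_t+w^l_t,\qquad Z_0^l\sim\mathcal N(\nu^l,\Sigma_0^l),\quad w_t^l\sim\mathcal N(0,\Sigma_w^l).\tag{1}$$
All initial states and noises are independent. Against a mean field $\bar Z=(\bar Z^1,\dots,\bar Z^L)$, the stage cost is
$$y_l=\|Z^l\|^2_{Q^l}+\|U^l\|^2_{R^l}+\sum_{k\in[L]}\|Z^l-\bar Z^k-\beta^{lk}\|^2_{C^{lk}},\tag{2}$$
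where $C^{lk}=C^{kl}\succeq0$ and $\beta^{ll}=0$. In [18], $R^l$ and $C^{lk}$ are written $C_U^l$ and $C_Z^{lk}$. Agents minimize the limit superior of their expected time-averaged cost.

In the finite game, population $k$ has $N_k\ge2$ agents, and $\bar Z^k$ is the average state of its members other than the agent concerned. As in [18, Definition 3], control laws use only the agent's own history. A profile is an *$\epsilon$-Nash equilibrium* if no agent can lower its cost by more than $\epsilon$.

**Assumption 1** For a known $\Gamma\ge1$ and all $l,k$, the quadruple $(A^l,B^l,Q^l,R^l)$ is $\Gamma$-regular, the norms of $\nu^l,\beta^{lk},\Sigma_0^l,\Sigma_w^l$ are at most $\Gamma$, and $\sum_k\|C^{lk}\|\le\Gamma$.

Every game of [18] satisfies this for some $\Gamma$. The assumption does not restrict the number of neighbors, and it does not require the coupling to be weak.

### 3.1 Mean-Field Equilibrium

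Put $M^l=Q^l+\sum_kC^{lk}$ and $b^l=\sum_kC^{lk}\beta^{lk}$. Let $A,B,R,M$ be the block-diagonal matrices formed from the local ones. Let $C=(C^{lk})_{l,k}$ and $Q=M-C$. Since
$$z^\top Qz=\sum_l\|z^l\|^2_{Q^l}+\tfrac12\sum_{l,k}\|z^l-z^k\|^2_{C^{lk}},$$
both $(A,B,Q,R)$ and $(A,B,M,R)$ are $3\Gamma$-regular, whatever $L$ is. With $P$ the Riccati solution of the first quadruple, define
$$K^*=\mathcal K(A,B,Q,R),\qquad G^*=\operatorname{diag}(G_l^*)=\mathcal K(A,B,M,R),\qquad F^*=A-BK^*,$$
$$K_2^*=-(R+B^\top PB)^{-1}B^\top(I-F^{*\top})^{-1}b,\qquad f^*=-BK_2^* .$$

Our target is the MFE constructed in [18, Proposition 1], where $f^*$ is called $C^*$:
$$\bar Z^*_{t+1}=F^*\bar Z_t^*+f^*,\qquad U_t^l=-G_l^*Z_t^l-\big((K^*-G^*)\bar Z_t^*+K_2^*\big)^l,\qquad \bar Z_0^*=\nu.\tag{3}$$
The gain $K^*_{l,1}$ of population $l$ consists of $G_l^*$ and the $l$th block row of $K^*-G^*$. Its offset $K^*_{l,2}$ is the $l$th block of $K_2^*$.

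Let $z^*=\lim_t\bar Z_t^*$ and $u^*=-K^*z^*-K_2^*$. Passing to the limit in the optimality conditions [18, (31)–(34)] gives, for some costate $\zeta$,
$$z^*=Az^*+Bu^*,\qquad Qz^*-b=(I-A^\top)\zeta,\qquad Ru^*=-B^\top\zeta.\tag{4}$$

### 3.2 Sampling Model

As in [18], a simulator produces $\bar Z_t$ by running one noisy copy of (1) for each population from $\bar Z_0=\nu$. Denote its controls by $\bar U_t$. One generic agent per population runs against this common trajectory, with independent noise.

Before each *rollout*, the learner chooses its length and the control laws. The control $\bar U_t$ is affine in $\bar Z_t$, and $U_t^l$ is affine in $(Z_t^l,\bar Z_t)$, with coefficients that may depend on $t$. The learner observes $\bar Z_t$ and the costs (2), but not the states of the generic agents.

A *sample* is one time step of one rollout. The *power* of an algorithm with a budget of $n$ samples is
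$$\frac1{nL}\,\mathbb E\sum_{\text{samples}}\big(|Z|^2+|U|^2+|\bar Z|^2+|\bar U|^2\big).$$
A bound on the power prevents the learner from removing the noise by scaling up all inputs.

## 4 Reinforcement Learning for LQ-MFGs on an Unknown Network

Fix $\epsilon,\delta\in(0,1/2)$ and a sufficiently large constant $c_0=c_0(m,p,\Gamma)$. Set
$$\kappa=\Big\lceil c_0\log\frac{2L}{\epsilon\delta}\Big\rceil,\quad \eta^{-2}=\Big\lceil\frac{c_0\kappa^4}{\epsilon^2}\Big\rceil,\quad r=16\kappa\eta^{-2},\quad J=\lceil\log_2L\rceil,\quad\tau_j=2^{-j}\eta^2 .$$
An event is *negligible* if its probability is $\lesssim(L\kappa/\eta)^{10}e^{-\kappa}$. For large $c_0$, this is below any fixed fraction of $\delta$.

### 4.1 Learning Mean-Field Equilibria

#### 4.1.1 Approximating Linear Terms

*Local parameters.* Let $\mathcal R_l=[(A^l)^{m-1}B^l,\dots,B^l]$. An open-loop input $u\in\mathbb R^{mp}$ at times $0,\dots,m-1$, followed by zeros, shifts the state by $\mathcal R_lu$ at time $m$ and by $A^l\mathcal R_lu$ at time $m+1$.

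Run the simulator $r$ times with $u=0$ and $r$ times with each coordinate vector, in all populations at once. Differences of sample means estimate $\mathcal R_l$ and $A^l\mathcal R_l$. Let $\hat B^l$ be the last block of $\hat{\mathcal R}_l$, and let $\hat A^l=\widehat{A^l\mathcal R_l}\,\hat{\mathcal R}_l^{+}$, where $+$ denotes the pseudoinverse.

To *displace* an agent or a simulated population by $x$ means to apply the input $\hat{\mathcal R}_l^+x$. This shifts its state at time $m$ by $\Theta_lx$, where $\Theta_l=\mathcal R_l\hat{\mathcal R}_l^+$. Inputs that are not mentioned are zero.

The control $U_0^l=u$ raises the expected cost at time $0$ by $u^\top R^lu$. Displacing generic agent $l$ by $x$, $0$ and $-x$ gives expected costs at time $m$ whose second difference is $2\|\Theta_lx\|^2_{M^l}$. Use $r$ rollouts for each experiment, with $u$ and $x$ ranging over the coordinate vectors and their pairwise sums. Polarization gives symmetric estimates $\hat R^l$ and $\hat M^l$.

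*The network.* Let $\mathcal X$ consist of the vectors $e_a/\sqrt{8\Gamma}$ and $(e_a+e_{a'})/\sqrt{8\Gamma}$, $a<a'$, in $\mathbb R^m$. By polarization, it suffices to estimate the symmetric $L\times L$ matrix
$$W=(x^\top C^{lk}x)_{l,k}$$
for each $x\in\mathcal X$. Fix $x$. The following routine estimates the columns of $W$ indexed by a $\tau$-random set $S$.

> **Probe$(S,\tau)$.** Let $h=16\kappa$ and $\Lambda=\sqrt{h/\tau}$. Repeat steps 1 and 2 independently $8\kappa+1$ times.
> 1. Assign the elements of $S$ independently and uniformly to $h$ buckets.
> 2. For each bucket $\mathcal B$, run one rollout in which the simulated populations in $\mathcal B$ are displaced by $\Lambda x$. Record $y_l/\Lambda^2$ at time $m$ for every $l$.
>
> For $l\in[L]$ and $k\in S$, let $\mathrm{med}_{lk}$ be the median of the values recorded by $l$ for the buckets containing $k$. Return $E_{lk}=\max(\mathrm{med}_{lk}-\tau,0)$.

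First assign the populations independently and uniformly to $\eta^{-2}$ groups, and probe each group with $\tau=\tau_0$. This gives a full matrix $E^0$. It misses weights below about $\tau_0$, and in a dense network these carry all the coupling.

The small weights are recovered through *increments* of levels $j=1,\dots,J$. Draw a $\tau_{j-1}$-random set $S'$ and keep each element with probability $1/2$ to obtain $S$. Let $E=\mathrm{Probe}(S,\tau_j)$. Let $E'=E^0$ if $j=1$, and $E'=\mathrm{Probe}(S',\tau_{j-1})$ otherwise. The increment is
$$(Y_j)_{lk}=\tau_j^{-1}\,\mathbf 1\{k\in S\}\,\operatorname{clip}(E_{lk}-E'_{lk}),\tag{5}$$
where clip is the projection onto $[-6\tau_j,6\tau_j]$.

Draw $2r$ independent increments of each level. From the first $r$, form
$$H_j=\frac1{36\kappa r}\sum Y_jY_j^\top,\qquad H=\sum_{j=1}^JH_j .$$
Let $\bar Y_j$ be the mean of the other $r$. Let $\Pi_0$ be the spectral projector of $H$ for $[0,2)$, and let $\Pi_i$ be the one for $[2^i,2^{i+1})$ when $i\ge1$. Write $\Pi_{\ge i}=\sum_{i'\ge i}\Pi_{i'}$. The estimate $\hat W$ is the symmetric part of
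$$\sum_{i\ge0}\Big[\Pi_iW_i\Pi_{\ge i}+(\Pi_iW_i\Pi_{\ge i+1})^\top\Big],\qquad W_i=E^0+\sum_{1\le j\le\min(i,J)}\bar Y_j.\tag{6}$$

The reason for (6) is that all rows see the same few columns. The mean $\bar Y_j$ is therefore reliable only on vectors spread over many coordinates, and eigenvectors of $H$ with large eigenvalues are of this kind. This determines a block triangle of $W$. The symmetry of the network supplies the other triangle.

Assemble $\hat C$ from the matrices $\hat W$. With $[\cdot]_+$ the positive semidefinite part, set
$$\hat K=\mathcal K(\hat A,\hat B,[\hat M-\hat C]_+,\hat R),\quad \hat G=\mathcal K(\hat A,\hat B,[\hat M]_+,\hat R),\quad\hat F=\hat A-\hat B\hat K.\tag{7}$$

#### 4.1.2 Approximating Offset Terms

An operator-norm bound on the model controls the offsets only on average over the populations. To protect every agent, we learn them by zero-order gradient play.

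In this part, generic agents and simulated populations use the law $z\mapsto-\hat G_lz+v^l$, and costs are read at time $\kappa$. Start from $v=0$ and repeat the following steps $\kappa$ times.

1. Run one rollout and set $a_l=1+\sqrt{y_l}$.
2. For each $i\in[p]$ and each sign, run $r$ rollouts in which every generic agent $l$ uses the offset $v^l\pm a_le_i$ while the simulator keeps $v$. Let $\hat g^l_i$ be the mean cost for the plus sign minus that for the minus sign, divided by $4a_l$.
3. Update $v\leftarrow v-\alpha\hat g$, where $\alpha=\alpha(m,p,\Gamma)$ is a small constant.

With the final $v$, put
$$\hat z=(I-\hat A+\hat B\hat G)^{-1}\hat Bv,\qquad\hat K_2=-v-(\hat K-\hat G)\hat z,\qquad\hat f=-\hat B\hat K_2.\tag{8}$$

> **Algorithm 1: Learning the MFE on an unknown network**
> 1. Estimate $A^l,B^l,R^l,M^l$ for all $l$.
> 2. Compute (6) for each $x\in\mathcal X$, and then the gains (7).
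> 3. Run the offset iteration and compute (8).
> 4. Output the trajectory and controllers (3), with $(\hat F,\hat f,\hat G,\hat K,\hat K_2)$ in place of the starred coefficients.
>
> *Safeguard:* halt if a required quantity is undefined, or if any of $\|\hat{\mathcal R}_l^+\|$, $\|\hat G\|$, $|v|/\sqrt L$ exceeds $c_0$.

### 4.2 Finite-Sample Bounds

Assumption 1 is in force throughout.

**Lemma 2** *Outside a negligible event, the errors of $\hat A,\hat B,\hat R,\hat M$ and all the norms $\|\Theta_l-I\|$ are $\lesssim\eta$. For any fixed $\theta=\theta(m,p,\Gamma)>0$, they are at most $\theta$ except with probability $O(L)e^{-\Omega(r)}$.*

The next two lemmas are conditional on local estimates with errors $\lesssim\eta$.

**Lemma 3** *Outside a negligible event, $\|\hat C-C\|\lesssim\kappa^2\eta$.*

Under the gain $\hat G$ and offset $v$, the mean state and mean control converge to $\Phi v$ and $\Psi v$, where
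$$\Phi=(I-A+B\hat G)^{-1}B,\qquad\Psi=I-\hat G\Phi .$$
Both matrices are block diagonal. Define
$$\mathcal H=\Phi^\top Q\Phi+\Psi^\top R\Psi,\qquad g(v)=\mathcal Hv-\Phi^\top b,\qquad v^*=u^*+\hat Gz^* .$$

**Lemma 4** *Outside a negligible event, all offset iterates have norm $\lesssim\sqrt L$, and the final one satisfies*
$$\max_l\big(|v^l-v^{*l}|+|g(v)^l|\big)\lesssim\sqrt\kappa\,\eta .$$

These lemmas give the main result.

**Theorem 1** *Algorithm 1 uses at most*
$$n=O\Big(\epsilon^{-2}\log^8\frac{2L}{\epsilon\delta}\Big)$$
*samples and has power $O(1)$. With probability at least $1-\delta$, the following hold.*

*(a) $\|\hat F-F^*\|\le\epsilon$, and $\|\hat K_{l,1}-K^*_{l,1}\|_F\le\epsilon$ for every $l\in[L]$.*

*(b) $|\hat f-f^*|\le\epsilon\sqrt L$ and $|\hat K_2-K_2^*|\le\epsilon\sqrt L$.*

*(c) For all population sizes $N_l\ge2$, the learned controllers form an $\epsilon^2$-Nash equilibrium of the finite game. Under them, the expected state of every population $l$ converges to a point within $\epsilon$ of $z^{*l}$.*

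Replacing $\epsilon$ by $\epsilon/\sqrt{mL}$ gives the four error bounds of [18, Theorem 3] in their original norms.

**Corollary 1** *With $\tilde O(L\epsilon^{-2})$ samples and no contraction assumption, the errors $\|\hat F-F^*\|_F$, $|\hat f-f^*|$, $\max_l\|\hat K_{l,1}-K_{l,1}^*\|_F$ and $\max_l|\hat K_{l,2}-K^*_{l,2}|$ are all at most $\epsilon$ with probability at least $1-\delta$.*

### 4.3 A Lower Bound

**Theorem 2** *Let $m=p=\Gamma=1$, $\mathcal P\ge1$ and $\epsilon\le10^{-3}$. Consider an adaptive, randomized algorithm with a budget of $n$ samples. Suppose that, on every game satisfying Assumption 1, it has power at most $\mathcal P$ and achieves $\|\hat F-F^*\|_F\le\epsilon\sqrt L$ with probability at least $3/4$. Then*
$$n=\Omega\big(\mathcal P^{-1}\epsilon^{-2}\log(2+L\epsilon^2)\big).$$

The accuracy required here is weaker than Theorem 1(a), so Theorem 1 is optimal up to logarithmic factors. Applying Theorem 2 with $\epsilon/\sqrt L$ shows the same for Corollary 1.

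## 5 Concluding Remarks and Future Directions

For fixed $m,p,\Gamma$, the size and topology of an unknown network affect the number of samples needed to learn the MFE only through logarithms. Strong coupling changes the constants, but it does not prevent learning.

Three questions remain. The upper and lower bounds differ in their logarithmic factors. Our inputs are bounded in mean square, and a bound on their peak amplitude may change the optimal rate. Finally, the estimator (6) relies on symmetry, so directed networks need a different argument.

## Appendix

### Proof of Lemma 1

(a) We have $A^tx_0=x_t-\sum_{s<t}A^{t-1-s}Bu_s$. Hence
$$|x_0|^2\lesssim\sum_{t<m}\|A^tx_0\|_Q^2\lesssim\sum_{t<m}(\|x_t\|_Q^2+\|u_t\|_R^2).$$

(b) The minimum-norm input that steers $x_0$ to zero in $m$ steps has cost $\lesssim|x_0|^2$. Thus $\|P\|\lesssim1$, and so $\|K\|\lesssim1$.

Let $F=A-BK$. Applying (a) to the optimal trajectory gives $P-(F^m)^\top PF^m\succeq cI$ for a constant $c>0$. Consequently $P\succeq cI$, and $F^m$ contracts the norm $\|\cdot\|_P$ by a constant factor. Therefore $\|F^t\|\le c'\rho_0^t$ with $\rho_0<1$. Expanding the power gives $\|(F+E)^t\|\le c'(\rho_0+c'\|E\|)^t$.

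(c) For small $\theta$, the primed quadruple is $6\Gamma$-regular, so the proof of (b) applies to it too. Let $\tilde F=A'-B'K$. By (b) and telescoping, $\|\tilde F^t-F^t\|\lesssim t\rho^{t-1}\theta$ when $\theta$ is small enough. Using $K$ in the primed problem gives
$$P'\preceq\sum_{t\ge0}(\tilde F^t)^\top(Q'+K^\top R'K)\tilde F^t\preceq P+O(\theta)I .$$
Exchanging the two problems gives $\|P'-P\|\lesssim\theta$. The formula for the gain then proves (c), after decreasing $\theta_0$. ∎

### Proof of Lemma 2

The simulated states at times $m$ and $m+1$ are Gaussian with covariance $\lesssim1$. By (F1) and a union bound, for small $t$ the estimates of all $\mathcal R_l$ and $A^l\mathcal R_l$ have error $\lesssim t$, except with probability $O(L)e^{-\Omega(rt^2)}$.

Since $\mathcal R_l\mathcal R_l^\top\succeq I/\Gamma$, we then have $\hat{\mathcal R}_l\hat{\mathcal R}_l^+=I$ and $\|\hat{\mathcal R}_l^+\|\lesssim1$. Thus $\Theta_l-I=(\mathcal R_l-\hat{\mathcal R}_l)\hat{\mathcal R}_l^+$, $\hat A^l-A^l$ and $\hat B^l-B^l$ have norm $\lesssim t$.

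The remaining local experiments have bounded inputs. Their costs have sub-exponential norm $\lesssim1$, by the triangle inequality and $\sum_k\|C^{lk}\|\le\Gamma$. A second use of (F1) shows that $\hat R^l$ and $\hat M^l$ are within $O(t)$ of $R^l$ and $\Theta_l^\top M^l\Theta_l$, with the same failure probability. Taking $t$ to be a constant multiple of $\eta$ proves the first claim. Taking $t$ to be a small constant proves the second. ∎

### Proof of Lemma 3

The matrix $C$ is a linear combination of $O(1)$ Kronecker products of the matrices $W$ with fixed $m\times m$ matrices. It therefore suffices to fix $x\in\mathcal X$ and show that $\|\hat W-W\|\lesssim\kappa^2\eta$. Put
$$\gamma_{lk}=\|C^{lk}\|/\Gamma,\qquad\tilde W_{lk}=\|\Theta_kx\|^2_{C^{lk}} .$$
The row and column sums of $(\gamma_{lk})$ are at most one. Since $\|\Theta_k\|\le2$, we have $0\le\tilde W_{lk}\le\gamma_{lk}$. Also $|\tilde W_{lk}-W_{lk}|\lesssim\eta\gamma_{lk}$, so $\|\tilde W-W\|\lesssim\eta$ by (F4).

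**Part I: Accuracy of a probe.** Call a $\tau$-random set $S$ *good* if
$$\sum_{k\in S}\min(\gamma_{lk},\tau)\le\kappa\tau\qquad\text{for all }l.\tag{9}$$
After division by $\tau$, this sum has independent terms in $[0,1]$ and mean at most one. Its exponential has expectation at most $e^{e-1}<6$. Hence $S$ is good except with probability $6Le^{-\kappa}$.

Fix a good $S$, a row $l$ and $k\in S$. Let $\mathcal B$ be the bucket of $k$ in one repetition. The sum $\sum_{k'\in\mathcal B\setminus\{k\}}\min(\gamma_{lk'},\tau)$ has mean at most $\tau/16$. With probability at least $7/8$ it is at most $\tau/2$. In that case no term is truncated, so
$$\sum_{k'\in\mathcal B\setminus\{k\}}\gamma_{lk'}\le\tau/2.\tag{10}$$

Without the displacement, the vectors $Z^l_m$ and $Z_m^l-\bar Z_m^{k'}-\beta^{lk'}$ have second moments $\lesssim1$ and are independent of $\mathcal B$. Expanding (2) in $\Lambda$ gives
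$$\mathbb E\Big[\Big|\frac{y_l}{\Lambda^2}-\sum_{k'\in\mathcal B}\tilde W_{lk'}\Big|\;\Big|\;\mathcal B\Big]\lesssim\sqrt{\frac\tau h}\sum_{k'\in\mathcal B}\gamma_{lk'}+\frac\tau h .$$
For large $c_0$, Markov's inequality bounds this deviation by $\frac14(\sqrt\tau\sum_{k'\in\mathcal B}\gamma_{lk'}+\tau)$ with probability at least $7/8$. Together with (10), this gives $|y_l/\Lambda^2-\tilde W_{lk}|\le\tau+\sqrt\tau\gamma_{lk}$ with probability at least $3/4$.

By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-\kappa}$. Subtracting $\tau$ and taking the positive part yields
$$|E_{lk}-\tilde W_{lk}|\le\min(\gamma_{lk},2\tau)+\sqrt\tau\,\gamma_{lk}.\tag{11}$$

For the analysis, replace by $\tilde W_{lk}$ any output of a probe that violates (11). This changes the algorithm only on a negligible event and preserves the independence of different increments. From now on, (11) holds surely and we condition on $E^0$.

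**Part II: Means of the increments.** By (11), the difference in (5) satisfies
$$|E_{lk}-E'_{lk}|\le\min\big(5\gamma_{lk},\,6\tau_j+3\sqrt{\tau_j}\,\gamma_{lk}\big).$$
Clipping thus changes it by at most $3\sqrt{\tau_j}\gamma_{lk}$, and
$$|(Y_j)_{lk}|\le6\tau_j^{-1}\min(\gamma_{lk},\tau_j)\,\mathbf 1\{k\in S\}.\tag{12}$$

Put $\mu^0=E^0$. For $j\ge1$, let $\mu^j_{lk}$ be the expected $(l,k)$ output of a probe of a $\tau_j$-random set, given that the set contains $k$. Given $k\in S$, the set $S'$ is a $\tau_{j-1}$-random set conditioned to contain $k$. Therefore
$$|(\mathbb EY_j)_{lk}-(\mu^j_{lk}-\mu^{j-1}_{lk})|\le3\sqrt{\tau_j}\,\gamma_{lk}.$$
Sum over $j$ and apply (11) to $\mu^J$. The entries of $E^0+\sum_j\mathbb EY_j-\tilde W$ are at most $2\tau_J+O(\eta)\gamma_{lk}$ in modulus. Since $L\tau_J\le\eta^2$, (F4) bounds the norm of this matrix by $O(\eta)$.

Next replace $Y_j$ by zero whenever its set $S$ is not good. This again changes the algorithm only on a negligible event. Since $\|Y_j\|\le6/\tau_j$, it changes $\mathbb EY_j$ by at most $36Le^{-\kappa}/\tau_j\le\eta/\kappa$. With $X_j=Y_j/(6\sqrt\kappa)$, we obtain
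$$\Big\|E^0+6\sqrt\kappa\sum_j\mathbb EX_j-W\Big\|\lesssim\eta.\tag{13}$$

By (9) and (12), the entries of $Y_j$ are at most $6$ in modulus. Its absolute row sums are at most $6\kappa$, and its absolute column sums are at most $6/\tau_j$. Hence
$$X_j=X_jI_S,\qquad X_j^\top X_j\preceq\tau_j^{-1}I_S,\qquad\text{every row of }X_j\text{ has norm at most }1.\tag{14}$$

**Part III: The matrix $H$.** By (14), the diagonal entries of $H$ are at most $J\le\kappa$. Thus $\|H\|\le JL$, and only $O(\kappa)$ of the projectors $\Pi_i$ are nonzero. For $i\ge1$ we have $\Pi_{\ge i}\preceq2^{-i}H$, so
$$|\Pi_{\ge i}e_k|^2\le2^{-i}J\qquad\text{for all }k.\tag{15}$$

Let $V_j=\mathbb EX_jX_j^\top$, so that $V_j\preceq\tau_j^{-1}I$. The matrix
$$(V_j+2^jI)^{-1/2}(X_jX_j^\top+2^jI)(V_j+2^jI)^{-1/2}$$
has mean $I$ and norm at most $1+2^{-j}/\tau_j\le2\eta^{-2}$. By (F2) and the choice of $r$, except with probability $JLe^{-\kappa}$,
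$$V_j\preceq2H_j+2^jI\qquad\text{for all }j.\tag{16}$$
Condition on first halves of the increments that satisfy (16). The projectors are now fixed, and the means $\bar X_j=\bar Y_j/(6\sqrt\kappa)$ use fresh increments.

**Part IV: Levels $j>i$.** The $k$th coordinate of $X_j^\top u$ vanishes unless $k\in S$, an event of probability $\tau_j$. Cauchy–Schwarz in each coordinate gives $|(\mathbb EX_j)^\top u|^2\le\tau_ju^\top V_ju$. For $j>i$, (16) then gives
$$\|\Pi_i\mathbb EX_j\|^2\le\tau_j(2^{i+2}+2^j)\le3\eta^2.\tag{17}$$

**Part V: Levels $1\le j\le i$.** Apply (F2) to $\sum_{k\in S}\Pi_{\ge i}e_ke_k^\top\Pi_{\ge i}$, using (15). Except with probability $Le^{-\kappa}$,
$$\|I_S\Pi_{\ge i}\|^2\le\sigma_j:=2\tau_j+\kappa J2^{-i}.\tag{18}$$
Let $D_j=\Pi_iX_j\Pi_{\ge i}$ when (18) holds, and $D_j=0$ otherwise. By (14),
$$\|D_j\|^2\le\sigma_j/\tau_j\lesssim\kappa^2\eta^{-2},\qquad\mathbb ED_j^\top D_j\preceq I,\qquad\mathbb ED_jD_j^\top\preceq\sigma_j\Pi_iV_j\Pi_i .$$
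In the next two displays, sums run over $1\le j\le\min(i,J)$. From $V_j\preceq\tau_j^{-1}I$ and (16),
$$\Big\|\sum_j\sigma_j\Pi_iV_j\Pi_i\Big\|\le2J+\kappa J2^{-i}\big\|\Pi_i(2H+2^{i+1}I)\Pi_i\big\|\le2J+6\kappa J\lesssim\kappa^2 .$$

Apply (F3) to the $r$ copies of $(D_j-\mathbb ED_j)/r$, for all these $j$ together. Outside a negligible event no copy is truncated. Moreover, truncation changes each mean by at most $\tau_j^{-1/2}Le^{-\kappa}\le\eta$. Hence, outside a negligible event, for all $i$,
$$\Big\|\sum_j\Pi_i(\bar X_j-\mathbb EX_j)\Pi_{\ge i}\Big\|\lesssim\sqrt{\frac{\kappa^3}r}+\frac{\kappa^2}{\eta r}+J\eta\lesssim\kappa\eta.\tag{19}$$

**Part VI: Assembly.** Let $\Delta_i=\Pi_i(W_i-W)\Pi_{\ge i}$. By (13), (17) and (19), $\|\Delta_i\|\lesssim\kappa^{3/2}\eta$.

Since $W$ is symmetric, replacing every $W_i$ by $W$ in (6) gives exactly $W$. The error of (6) is therefore $\sum_i\Delta_i+(\sum_i\Delta_i\Pi_{\ge i+1})^\top$. Each sum has $O(\kappa)$ terms with mutually orthogonal ranges, so its norm is $\lesssim\sqrt\kappa\cdot\kappa^{3/2}\eta$. Taking the symmetric part does not increase the error. ∎

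### Proof of Lemma 4

By Lemma 1, $\|\hat G-G^*\|\lesssim\eta$ and $\|(A-B\hat G)^t\|\lesssim\rho^t$. Thus $\Phi$, $\Psi$ and $\mathcal H$ have norm $\lesssim1$.

The map $v\mapsto(\Phi v,\Psi v)$ is a bijection onto the pairs $(z,u)$ with $z=Az+Bu$, and its inverse is $v=u+\hat Gz$. Lemma 1(a), applied to a constant trajectory, gives $|v|^2\lesssim v^\top\mathcal Hv$. For every such pair, (4) gives
$$z^\top(Qz^*-b)+u^\top Ru^*=\zeta^\top(z-Az-Bu)=0 .$$
Hence $g(v^*)=0$, and $|v^*|\lesssim|b|\lesssim\sqrt L$.

**Part I: The mean of $\hat g$.** Put $\tilde\Phi=\sum_{t<\kappa}(A-B\hat G)^tB$ and $\tilde\Psi=I-\hat G\tilde\Phi$. Without perturbation, the generic agents and the simulator have the same mean state at time $\kappa$, namely $z=\tilde\Phi v+(A-B\hat G)^\kappa\nu$.

The expected cost of an agent is quadratic in its own offset, so central differences are exact for any $a_l$. Given $v$ and $(a_l)$,
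$$\mathbb E\hat g=\tilde\Phi^\top(Qz-b)+\tilde\Psi^\top R(v-\hat Gz).$$
This is affine in $v$, with the symmetric matrix $\tilde{\mathcal H}=\tilde\Phi^\top Q\tilde\Phi+\tilde\Psi^\top R\tilde\Psi$. We have $\|\tilde{\mathcal H}-\mathcal H\|\lesssim\rho^\kappa$, and the constant term is within $O(\rho^\kappa\sqrt L)$ of $-\Phi^\top b$.

For large $c_0$, it follows that $\mathbb E\hat g=\tilde{\mathcal H}(v-\tilde v)$ with $|\tilde v-v^*|\le\eta$. For a small constant $\alpha$, the matrix $N=I-\alpha\tilde{\mathcal H}$ has norm at most a constant $\rho_1<1$.

**Part II: The noise in $\hat g$.** Let $\bar y_l$ be the cost (2) evaluated at the unperturbed means. By the triangle inequality, $\sqrt{\bar y_l}\le\sqrt{y_l}+\sqrt{y_l'}$, where $y_l'$ is (2) evaluated at the centered variables with $\beta=0$. The variable $y_l'$ has sub-exponential norm $\lesssim1$. Outside a negligible event, therefore, $\bar y_l\lesssim\kappa a_l^2$ in every iteration.

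Condition on such $v$ and $(a_l)$. In a perturbed rollout,
$$\mathbb Ey_l\lesssim1+\bar y_l+a_l^2\lesssim\kappa a_l^2 .$$
Let $y_{lk}$ be the $k$th coupling term in (2). As a function of the states, $y_l$ satisfies
$$|\nabla_{Z^l}y_l|\lesssim\sqrt{y_l},\qquad|\nabla_{\bar Z^k}y_l|\lesssim\sqrt{\gamma_{lk}y_{lk}} .$$
For $x\in\mathbb R^L$, put $X=\sum_lx_ly_l/a_l$. Cauchy–Schwarz and $\sum_l\gamma_{lk}\le1$ give
$$|\nabla X|^2\lesssim\sum_l\frac{x_l^2y_l}{a_l^2}+\sum_k\Big(\sum_l\frac{|x_l|\sqrt{\gamma_{lk}y_{lk}}}{a_l}\Big)^2\le2\sum_l\frac{x_l^2y_l}{a_l^2}.$$
The states at time $\kappa$ are independent Gaussian vectors with covariance $\lesssim1$. By (F1), $X-\mathbb EX$ has sub-exponential norm $\lesssim\sqrt\kappa|x|$.

Averaging over $r$ rollouts, the noise $\xi=\hat g-\mathbb E\hat g$ satisfies, for each fixed $x\in\mathbb R^{pL}$,
$$|x^\top\xi|\lesssim\sqrt\kappa\,\eta\,|x|\qquad\text{except with probability }O(e^{-\kappa}).\tag{20}$$

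**Part III: The iterates.** The $i$th iterate satisfies
$$v_i-\tilde v=-N^i\tilde v-\alpha\sum_{j<i}N^{i-1-j}\xi_j .$$
In every iteration, apply (20) to the fixed vectors $N^te$ and $N^t\mathcal He$, for all $t<\kappa$ and all coordinate vectors $e$. Their norms are $\lesssim\rho_1^t$. Outside a negligible event, every coordinate of the noise sum, and of $\mathcal H$ times that sum, is thus $\lesssim\sqrt\kappa\eta$.

By induction, $|v_i|\lesssim\sqrt L$, and the safeguard is not triggered. Finally, $|N^\kappa\tilde v|\le\eta$ for large $c_0$, and $g(v)=\mathcal H(v-v^*)$. This proves the lemma. ∎

### Proof of Theorem 1

**Part I: Samples and power.** The local estimates use $O(r)$ samples. The network estimate uses $O(\eta^{-2}+Jr)$ probes of $O(\kappa^2)$ samples each. The offset iteration uses $O(\kappa^2r)$ samples. The total is $O(\kappa^4\eta^{-2})=O(\kappa^8\epsilon^{-2})$.

By the safeguard, the local experiments have bounded inputs. In a rollout of a probe, each population is displaced with probability $\tau/h=\Lambda^{-2}$, by an input of norm $O(\Lambda)$. These rollouts therefore have power $O(1)$.

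For the offset iteration, first suppose that the local errors are below a small constant. Then $\|(A-B\hat G)^t\|\lesssim\rho^t$. Since $|v|\le c_0\sqrt L$, we have $\mathbb E\sum_la_l^2=O(L)$, and the power is $O(1)$. Otherwise, the safeguard still bounds the conditional power by $e^{O(\kappa)}$. By Lemma 2 this case has probability $O(L)e^{-\Omega(r)}$. As $r\ge\kappa^5$, its contribution is $O(1)$.

**Part II: Parameter errors.** For large $c_0$, the conclusions of Lemmas 2–4 hold together with probability at least $1-\delta$, and the safeguard is then inactive. Put $\theta=\kappa^2\eta\le\epsilon/\sqrt{c_0}$.

Taking the positive semidefinite part at most doubles the distance to a positive semidefinite matrix. By Lemma 1(c), the errors of $\hat K$, $\hat G$ and $\hat F$ are $\lesssim\theta$ in operator norm. The Frobenius norm of a block of $p$ rows is at most $\sqrt p$ times the operator norm of the matrix. This proves (a).

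We have $z^*=\Phi v^*$ and $K_2^*=-v^*-(K^*-\hat G)z^*$. The matrix multiplying $v$ in the formula for $\hat z$ is within $O(\eta)$ of $\Phi$. Lemma 4 therefore gives $|\hat z-z^*|\lesssim\theta\sqrt L$, and comparison with (8) proves (b).

**Part III: The finite game.** The matrix $\hat F$ is stable, and (8) gives $\hat F\hat z+\hat f=\hat z$. The predicted trajectory thus converges to $\hat z$. The learned law is consequently $U_t^l=-\hat G_lZ_t^l+v_t^l$, with deterministic $v_t\to v$. The true mean states converge to $\Phi v$, and Lemma 4 gives $|(\Phi v-z^*)^l|\lesssim\theta$ for every $l$.

Fix an agent of population $l$. Whatever law it uses, its state and control are independent of the other agents, whose means and covariances converge. Up to a constant that does not depend on its law, its cost is the long-run average of
$$\mathbb E\big[\|Z_t\|^2_{M^l}+\|U_t\|_{R^l}^2-2q_t^\top Z_t\big],\qquad q_t\to q:=(b+C\Phi v)^l .$$

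It suffices to consider laws of finite cost. For these, the proof of Lemma 1(a), with the noise as an additional input, shows that the time averages of $\mathbb E|Z_t|^2$ are bounded. We may therefore replace $q_t$ by $q$. Moreover, $\mathbb E|Z_T|^2$ is bounded along some sequence $T\to\infty$.

Let $(z',u')$ minimize $\varphi(z,u)=\|z\|_{M^l}^2+\|u\|^2_{R^l}-2q^\top z$ subject to $z=A^lz+B^lu$. For some multiplier $\zeta'$,
$$M^lz'-q=(I-A^{l\top})\zeta',\qquad R^lu'=-B^{l\top}\zeta'.$$
Let $P^l$ be the Riccati solution for $(A^l,B^l,M^l,R^l)$, and put $V(z)=\|z-z'\|^2_{P^l}+2\zeta'^\top(z-z')$. Completing the square gives
$$\begin{aligned}\mathbb E\varphi(Z_t,U_t)={}&\varphi(z',u')+\operatorname{tr}(P^l\Sigma_w^l)+\mathbb E[V(Z_t)-V(Z_{t+1})]\\&+\mathbb E\|U_t-u'+G_l^*(Z_t-z')\|^2_{R^l+B^{l\top}P^lB^l}.\end{aligned}\tag{21}$$
Averaging along the above sequence shows that every law costs at least $\varphi(z',u')+\operatorname{tr}(P^l\Sigma^l_w)$.

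The learned law costs $\varphi(\Phi_lv^l,\Psi_lv^l)$ plus the cost of its centered fluctuations. By (21) with $q=0$ and zero offset, the latter is $\operatorname{tr}(P^l\Sigma_w^l)+O(\|\hat G_l-G_l^*\|^2)$.

The quadratic $s\mapsto\varphi(\Phi_ls,\Psi_ls)$ has minimum value $\varphi(z',u')$ and gradient $2g(v)^l$ at $s=v^l$. By Lemma 1(a), it is strongly convex with a constant modulus. The gain from any deviation is therefore
$$\lesssim|g(v)^l|^2+\|\hat G_l-G_l^*\|^2\lesssim\theta^2 .$$
For large $c_0$ this is at most $\epsilon^2$, which proves (c). ∎

### Proof of Theorem 2

All games below have $B^l=Q^l=R^l=\Sigma_0^l=\Sigma_w^l=1$, $\nu=0$ and $\beta=0$. Padding with uncontrolled one-step rollouts at most doubles $\mathcal P$, so we assume that exactly $n$ samples are used. When $A=aI$ with $a>0$, the Riccati equation gives $F^*=a(I+P)^{-1}\succ0$ and
$$a\big(F^*+(F^*)^{-1}\big)=Q+(1+a^2)I.\tag{22}$$
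In each part, $\mathcal I$ denotes the mutual information between a random game and the data.

**Part I: Unknown dynamics.** Take no edges, and draw the $A^l$ independently and uniformly from $\{1,1-120\epsilon\}$. By (22), the diagonal entry $f$ of $F^*$ for $A^l=a$ satisfies $f+1/f=a+2/a$. On $[1/2,1]$, the right side is at most $4.5$ and has slope at most $-1$. Hence the two possible values of $f$ differ by at least $120\epsilon/20=6\epsilon$.

When $\|\hat F-F^*\|_F\le\epsilon\sqrt L$, rounding identifies all but at most $L/9$ of the $A^l$. The average error probability is thus at most $1/4+1/9<1/2$. Independence and the binary Fano inequality give $\mathcal I=\Omega(L)$.

For an upper bound, reveal all states and controls. Compare their law with the law under $A=I$. The chain rule for relative entropy gives
$$\mathcal I\le\tfrac12(120\epsilon)^2\,\mathbb E\sum_{\text{samples}}(|Z|^2+|\bar Z|^2)\lesssim\epsilon^2\mathcal PnL .$$
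Thus $n=\Omega(\mathcal P^{-1}\epsilon^{-2})$.

**Part II: Unknown network.** Put $s=\lfloor10^{-4}\epsilon^{-2}\rfloor$ and $d=\lfloor L/(2s)\rfloor$. If $d<100$, then $L\epsilon^2\le1$ and Part I suffices. Assume $d\ge100$. Since also $d\ge L/(4s)$, we have $d\ge2+L\epsilon^2$.

Let $A=I$. Form $s$ left blocks and $s$ right blocks of $d$ populations each, and leave the remaining populations isolated. Join each left block to each right block by an independent uniform perfect matching, with edge weights $1/s$. Every weighted degree is at most one, and the number of edges is $N_e=s^2d\ge sL/4$.

Since $\|Q\|\le3$, (22) gives $\|(F^*)^{-1}\|\le5$. Any two games in this family therefore satisfy $\|Q-Q'\|_F\le26\|F^*-F^{*\prime}\|_F$.

Select the graph whose equilibrium matrix is closest to $\hat F$. On success, its $Q$ is within $52\epsilon\sqrt L$ of the true one. If it misses $k$ true edges, the squared distance is $4k/s^2$. Thus $k\le676\epsilon^2s^2L\le N_e/2$.

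A uniform matching contains $k$ specified edges with probability at most $(d-k)!/d!\le(e/d)^k$. The random graph therefore shares at least $N_e/2$ edges with a fixed member of the family with probability at most $\pi=2^{N_e}(e/d)^{N_e/2}$.

Fano's inequality for approximate recovery [6] states that, if every fixed answer is correct with prior probability at most $\pi$, then the success probability is at most $(\mathcal I+\log2)/\log(1/\pi)$. Consequently
$$\mathcal I\ge\tfrac38N_e\log\frac d{4e}-\log2=\Omega(sL\log d).\tag{23}$$

It remains to bound the information in one sample. Given the chosen control laws, the simulated trajectory is independent of the graph, so we may reveal it at the start of each rollout.

Condition on the past data, the graph and the earlier states of the generic agents. The $L$ current costs are then independent. Each has the form $a(\chi+\mu)^2+\text{const}$, with $a\ge1$ and $\chi$ standard Gaussian. Taking an absolute value lowers the differential entropy $\mathsf h$ by at most $\log2$. The conditional entropy of each cost is therefore at least
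$$\mathsf h(|\chi+\mu|)+\mathbb E\log(2|\chi+\mu|)\ge\mathsf h(\chi)+\mathbb E\log|\chi+\mu|\ge\tfrac12\log(2\pi e)-\frac2{\sqrt{2\pi}}>0,$$
where $\pi$ now has its usual meaning.

On the other hand, a nonnegative variable $y$ has $\mathsf h(y)\le\log(e\,\mathbb Ey)$. Also $\sum_ly_l\le3|Z|^2+|U|^2+2|\bar Z|^2$. The chain rule for mutual information and Jensen's inequality now give
$$\mathcal I\le\sum_{\text{samples}}\sum_l\log(e\,\mathbb Ey_l)\le nL\log(3e\mathcal P).$$
With (23), this yields $n=\Omega\big(s\log d/\log(3e\mathcal P)\big)$, which implies the theorem. ∎
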